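# A Short Regret Analysis for Coordination in a Decentralized Cognitive Radio Network with Jammers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary users (SUs) of a decentralized cognitive radio network must share idle channels without communicating, even when jammers are present. Sawant, Kumar, Hanawal and Darak proposed the algorithm CDJ for this task. Their main theorem bounds its expected regret by $NT_C+eN^2/\theta$ with high probability, for $N$ users, $T_C$ learning slots and mean channel availability above $\theta$. We give a short proof of the smaller bound $NT_C+2N^2$ for the same algorithm. One inequality for ratios covers the learning phase, and one double count covers orthogonalization. The original theorem is false as printed, so its hypotheses must be corrected. We give counterexamples, and show that after accurate learning either our bound holds or the regret is linear.

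## 1 Introduction

A cognitive radio network lets unlicensed SUs transmit whenever the licensed users leave a channel idle. Without a controller, the SUs must discover which channels are good and how many users compete for them, and then stay out of each other's way. Jammers interfere with both steps.

Sawant et al. [1] model this as a multi-player bandit. In their algorithm CDJ, each SU learns the network by random hopping and selects a list of channels. It hops randomly on that list until its first success, and cyclically afterwards. Their Theorem 1 states that the regret is bounded independently of the horizon, with high probability. Our contributions are the following.

- **Learning.** Every estimate in CDJ comes from a ratio of two counters. One inequality controls such ratios directly, so there is no need to bound sample sizes or condition on them.
- **Orthogonalization.** A busy or jammed channel delays settling, but it also offers no throughput to lose. We therefore compare lost throughput directly with the number of SUs that settle. This needs no waiting-time estimate and replaces $eN^2/\theta$ by $2N^2$.
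- **Two corrections.** The printed theorem cannot be proved verbatim. First, its proof takes for granted that all SUs select the same optimal list. Its gap condition does not ensure this, so we supply one that does. Second, its learning time presumes that at most half the channels are jammed. We keep that learning time in this range and give a valid one outside it.

Section 2 sets up the model, and Section 3 contains the whole proof. Section 4, which the proof does not use, justifies the corrections. Section 5 concludes.

**Related Work**: CDJ and its analysis descend from Musical Chairs [2]; see [3] for a survey. The analyses in [1], [2], [4], [5] use one concentration step for the number of samples and another for the estimates. Our Lemma 1 merges these steps by the standard exponential-moment method [6]. Estimating the number of users from collision frequencies is taken from [2].

For orthogonalization, Lugosi and Mehrabian [4] handle unreliable channels through a waiting time that grows as the worst target channel deteriorates. Chakraborty et al. [5] count the expected number of players seated per round, on $N$ fixed and always available arms. Our Lemma 3 uses that count too, with rotating seats weighted by their availability. The principle that zero rewards cancel the regret of the delay they cause appears in Gan's adversarial analysis [7]. The corresponding step in [1] treats settled SUs as random hoppers and uses one SU's waiting time for that of all SUs. We do not rely on it.

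Mahesh et al. [8] show that CDJ fails against other attack strategies. Our counterexamples use the jammers of [1]. The only outside result needed for our upper bound is Hoeffding's lemma.

## 2 Network Model

There are $K$ channels, $N$ SUs and $J$ coordinated jammers, with $0\le J<N<K$. Channel states are independent and identically distributed (i.i.d.) across slots, and channel $i$ is idle with probability $q_i$. For the analysis we number the channels so that $q_1\ge\dots\ge q_K$. As in [1],

$$\Delta=q_N-q_{N+1}>0,\qquad \frac1K\sum_i q_i>\theta>0 .$$

In each slot every SU senses one channel and transmits if it is idle. Call a channel *clear* if it is idle and not jammed. An SU succeeds if its channel is clear and no other SU chose it.

After learning, the jammers aim to attack a uniformly random $J$-subset of the top $N$ channels in each slot. Channel $i$ is then clear with probability

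$$\mu_i=\begin{cases}(1-J/N)\,q_i,& i\le N,\\ q_i,& i>N.\end{cases}$$

The benchmark of [1] is hopping without mutual collisions over the top $N^*$ channels, where $N^*$ attains

$$g=\max_{N\le M\le K}\ \frac1M\sum_{i\le M}\mu_i . \tag{1}$$

The expected regret, given the history $\mathcal H$ of the learning phase, is

$$R(T)=NgT-\mathbb E[\text{number of successes in slots }1,\dots,T\mid\mathcal H].$$

A bound on $R(T)$ for every history in an event also bounds the regret conditioned on that event, which is the convention of [2].

CDJ must find the top $N$ channels, order its list and decide where the list ends. Let $\Delta^*$ be the smallest of the corresponding gaps:

$$\Delta,\qquad q_i-q_{i+1}\ \ (i<N^*),\qquad |q_i-g|\ \ (i>N).$$

It is positive for all $q$ outside finitely many hyperplanes. Throughout, $\rho=1-1/K$.

## 3 Distinguishable Jammers

In the setting of CDJ, an SU observes its collisions and can tell whether a jammer took part. We recall the two algorithms of [1]. When an estimate is undefined or out of range, any fixed default may be used.

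### 3.1 SU Algorithm: CDJ

1. *Channel ranking.* For $T_C$ slots, choose a uniformly random channel. Let $\hat q_i$ be the fraction of visits to channel $i$ that found it idle. Let $F$ count transmissions, $C$ collisions, and $C_J$ collisions involving a jammer. Set
$$\hat J=\operatorname{round}\Big(\frac{KC_J}{F}\Big),\qquad \hat N=\operatorname{round}\Big(1+\log_\rho\frac{1-C/F}{1-\hat J/K}\Big).$$
2. *Choice of list.* Sort the channels by decreasing $\hat q_i$ and solve (1) with the estimates. The SU's *list* consists of the first $M$ channels, where $M$ is the maximizer.
3. *Orthogonalization (OR).* Choose uniformly from the list until the first success. From then on the SU is *settled*, and it advances one step along the list, cyclically, in every slot.

### 3.2 Jammer Algorithm

For $T_C$ slots the jammers choose a uniformly random $J$-subset of all channels and form their own estimates $\hat q_i$. They set $\hat N=\operatorname{round}(\log_\rho\hat s)$, where $\hat s$ is the fraction of their visits to idle channels that met no SU. Afterwards they choose a uniformly random $J$-subset of their top $\hat N$ channels in each slot. If $J=0$, statements about the jammers' estimates are omitted.

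### 3.3 Analysis of CDJ Algorithm

Fix $\epsilon\in(0,\Delta)$, $\gamma\in(0,\frac12)$ and $\delta\in(0,1]$. Assume

$$T_C\ge\max\Big\{\frac{4K}{\epsilon^2}\ln\frac{4K^2}{\delta},\ \frac{1}{\theta\epsilon_1^2}\ln\frac{8K}{\delta}\Big\},\qquad \epsilon_1=\frac{\gamma}{eK}\min\Big\{\frac12,\,1-\frac JK\Big\}. \tag{2}$$

For $J\le K/2$, this $\epsilon_1$ is the one in [1, Theorem 1], and the $T_C$ prescribed there satisfies (2). Indeed, it is the rounded maximum of five terms, two of which are those in (2) with the larger logarithms $\ln(8K^2/\delta)$ and $\ln(12K/\delta)$.

**Definition 1.** A learning history is *accurate* if all estimates of the SUs and jammers satisfy $\hat N=N$, $\hat J=J$ and $|\hat q_i-q_i|<\epsilon/2$. A list is *optimal* if the mean of $\mu_i$ over it is $g$. The SUs *agree* if they all hold the same optimal list, up to a cyclic shift.

Since $\epsilon<\Delta$, on an accurate history everyone ranks channels $1,\dots,N$ ahead of the rest. In each later slot, channel $i$ is therefore clear with probability $\mu_i$, independently of the past and of the SUs' choices.

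**Lemma 1.** *Let $(X_t,Y_t)$, $1\le t\le n$, be i.i.d. with $0\le X_t\le Y_t\le1$, $\mathbb EY_t=a>0$ and $\mathbb EX_t=ar$. Let $0<x\le\frac12$. With probability at least $1-2e^{-anx^2}$, the ratio $\hat r=\sum X_t/\sum Y_t$ is defined and $|\hat r-r|<x$.*

**Proof:** Hoeffding's lemma [6] states that $(1-r)e^{-\lambda r}+re^{\lambda(1-r)}\le e^{\lambda^2/8}$ for $r\in[0,1]$ and real $\lambda$. The point $(X_t,Y_t)$ is the average of $(0,0)$, $(0,1)$ and $(1,1)$ with weights $1-Y_t$, $Y_t-X_t$ and $X_t$. Convexity, with $\lambda=4x$, gives

$$\mathbb E\,e^{\lambda(X_t-(r+x)Y_t)}\le 1-a+ae^{-\lambda x+\lambda^2/8}=1-a(1-e^{-2x^2})\le 1-ax^2 .$$

By Markov's inequality, $\Pr\big(\sum X_t\ge(r+x)\sum Y_t\big)\le e^{-anx^2}$. This event includes the case $\sum Y_t=0$. Replacing $X_t$ by $Y_t-X_t$ gives the other tail. ∎

**Lemma 2.** *The history is accurate with probability at least $1-\delta$. If $\epsilon<\Delta^*$, the SUs agree on every accurate history.*

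**Proof:** The learning slots are i.i.d. Apply Lemma 1 to the following ratios, taking $X_t,Y_t$ to be the increments of numerator and denominator in slot $t$ (divided by $J$ in the last row).

| Ratio $\hat r$ | $r$ | Lower bound on $a$ | $x$ |
|---|---|---|---|
| $\hat q_i$ | $q_i$ | $1/K$ | $\epsilon/2$ |
| $C_J/F$ | $J/K$ | $\theta$ | $\epsilon_1$ |
| $(F-C)/F$ | $(1-J/K)\rho^{N-1}$ | $\theta$ | $\epsilon_1$ |
| $\hat s$ | $\rho^N$ | $\theta$ | $\epsilon_1$ |

The first row covers at most $(N+1)K\le K^2$ ratios, and the other rows at most $2N+1\le 2K$. By (2), the total failure probability is at most

$$2K^2e^{-T_C\epsilon^2/(4K)}+4Ke^{-\theta T_C\epsilon_1^2}\le\delta .$$

Suppose no ratio fails. Then $\hat J=J$, because $K\epsilon_1<\frac12$. In the last two rows $r\ge(1-J/K)/e$, because $\rho^{K-1}\ge1/e$. Hence $\epsilon_1<r/(2K)$, and

$$\rho^{1/2}\le1-\frac1{2K}<\frac{\hat r}{r}<1+\frac1{2K}\le\rho^{-1/2}.$$

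So $|\log_\rho\hat r-\log_\rho r|<\frac12$, and every $\hat N$ equals $N$.

For the second claim, note that the sums $\sum_{i\le M}(\mu_i-g)$, $M\ge N$, are nonpositive and vanish at a maximizer of (1). Their increments $q_i-g$ are nonincreasing. Thus (1) keeps a channel $i>N$ if $q_i>g$ and drops it if $q_i<g$. The same rule holds for an SU's estimates $\hat q_i$ and its estimated maximum $\hat g$.

Sorting, averaging and maximizing do not increase the largest error, so $|\hat g-g|<\epsilon/2$. If $\epsilon<\Delta^*$, then $\hat q_i-\hat g$ has the sign of $q_i-g$ for every $i>N$. Every SU therefore keeps exactly the channels $1,\dots,N^*$. It orders them correctly because their gaps exceed $\epsilon$. ∎

**Lemma 3.** *Let $N$ SUs run OR for $H$ slots on a common cyclic list of $M\ge N$ channels. Suppose channel $i$ is clear with probability $\mu_i$ in each slot, independently of the past and of the SUs' choices. Let $g$ be the mean of $\mu_i$ over the list, and let $D=M(1-g)$. Then the expected number of successes is at least $NgH-2N^2-3ND$.*

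**Proof:** Picture $M$ *seats* rotating along the list, one step per slot. A settled SU keeps its seat, and no other SU can then succeed on it. The *value* of a seat in a slot is the $\mu_i$ of its current channel, so the values in each slot sum to $Mg$.

Any $\ell$ consecutive slots are covered by at most $\ell/M+1$ full rotations, and $1-\mu_i$ sums to $D$ over a rotation. Hence

$$\text{a seat's total value over $\ell$ consecutive slots is at least }\ \ell-(\ell/M+1)D=g\ell-D. \tag{3}$$

At the start of slot $t$, let $u_t$ be the number of unsettled SUs. Let $W_t$ and $V_t$ be the total values of the occupied and the vacant seats. Put $U=\sum_{t\le H}u_t$.

*Occupied seats.* Given the past, the expected number of successes of settled SUs in slot $t$ is

$$W_t(1-1/M)^{u_t}\ge W_t-u_tW_t/M\ge W_t-gu_t .$$

The SUs hold their seats over $N$ intervals of total length $NH-U$. By (3), $\sum_tW_t\ge g(NH-U)-ND$. Therefore

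$$\mathbb E[\text{successes}]\ge NgH-2g\,\mathbb EU-ND. \tag{4}$$

*Vacant seats.* If $u_t\ge1$, a given vacant seat is chosen by exactly one SU with probability

$$\frac{u_t}{M}\Big(1-\frac1M\Big)^{u_t-1}\ge\frac{u_t}{M}\Big(1-\frac{u_t-1}{M}\Big)\ge\frac1M ,$$

since $u_t\le M$. So, given the past, at least $V_t/M$ SUs settle in that slot in expectation.

For each seat, the slots in which it is vacant and $u_t\ge1$ form an interval. Each slot with $u_t\ge1$ has $M-N+u_t\ge Mu_t/N$ vacant seats, so these $M$ intervals have total length at least $MU/N$. At most $N$ SUs ever settle, and (3) gives

$$N\ge\frac1M\,\mathbb E\sum_{t:\,u_t\ge1}V_t\ge\frac{g\,\mathbb EU}{N}-D .$$

Thus $g\,\mathbb EU\le N^2+ND$. Substituting in (4) proves the lemma. ∎

We can now state the regret bound.

**Theorem 1.** *Let $\epsilon\in(0,\Delta)$, $\gamma\in(0,\frac12)$ and $\delta\in(0,1]$, and let $T_C$ satisfy (2). With probability at least $1-\delta$, the learning history of CDJ is accurate. On every accurate history on which the SUs agree,*

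$$R(T)\le NT_C+2N^2\le NT_C+\frac{eN^2}{\theta}\qquad\text{for all }T. \tag{5}$$

*In particular, if $\epsilon<\Delta^*$, then (5) holds with probability at least $1-\delta$.*

The term $NT_C$ pays for learning and for incomplete rotations. The term $2N^2$ pays for settling.

**Proof:** By Lemma 2, it suffices to prove (5) on an accurate history with agreement. The learning slots contribute at most $NgT_C$ to the regret, and Lemma 3 covers any later slots. Since (2) gives $T_C\ge3K\ge3M$,

$$R(T)\le NgT_C+3NM(1-g)+2N^2\le NT_C+2N^2 .\qquad ∎$$

**Discussion:** If the SUs traverse their chosen channels in the order of their physical labels, as in [8], the gaps $q_i-q_{i+1}$ for $i<N^*$ can be dropped from $\Delta^*$. They were used only in the last sentence of the proof of Lemma 2.

Lemma 3 allows arbitrary $\mu_i$, so it also applies to the final phase of the variants CNJ and CUJ of [1]. If that phase starts after $T_L\ge3K$ slots with accurate jammers and a common optimal list, the regret is at most $NT_L+2N^2$. We do not analyze the earlier phases of those variants.

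## 4 Necessity of the Corrections

We first show that agreement is exactly what bounded regret requires.

**Proposition 1.** *On an accurate history on which the SUs do not agree, $R(T)$ grows linearly in $T$.*

**Proof:** Every list contains channels $1,\dots,N$, so its mean is at most $g$. Over $H$ slots of OR, an SU's expected number of successes is at most $H$ times its list's mean, plus $K$, minus its expected loss from meeting other SUs. A list that is not optimal therefore gives linear regret.

Suppose all lists are optimal. Every listed channel then has $\mu_i>0$. For $i\le N$ this follows from $q_i\ge\Delta$ and $J<N$. For $i>N$, deleting a channel with $\mu_i=0$ would raise the mean above $g$.

Take two SUs with different cyclic lists. Following both lists from channel 1 leads, at some step, to different channels $j$ and $k$. By periodicity, following them from $(j,k)$ leads to $(1,1)$ at least once every $K!$ steps.

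Assign $j$ and $k$ to these two SUs as starting channels. Assign the other SUs starting channels outside $\{j,k\}$; if there are any, then $N\ge3$ and this is possible. With positive probability, all SUs follow their lists from these channels for the first $K!+1$ slots, $j$ is clear in the first slot, and $k$ is clear in the last. The two SUs are then settled, and they meet on channel 1 periodically forever. ∎

**The gap $\Delta$ does not suffice.** Take $K=3$, $N=2$, $J=1$ and $q=(1,1,\frac12+\eta)$ with $|\eta|<\frac14$. Fix $\epsilon=\theta=\gamma=\frac14$ and $\delta<\frac14$, and use the $T_C$ of [1], which does not depend on $\eta$. All hypotheses of [1, Theorem 1] hold, and $\mu=(\frac12,\frac12,\frac12+\eta)$.

The optimal list includes channel 3 when $\eta>0$ and omits it when $\eta<0$. The probability that a given SU includes it is a polynomial in $\eta$. At $\eta=0$, one of the two decisions has probability at least $\frac12$. By continuity, for some small $\eta\ne0$ the SU decides wrongly with probability greater than $2\delta$.

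By Lemma 2 and Proposition 1, the regret is then linear with probability greater than $\delta$. It is also linear conditioned on accurate learning, since the first paragraph of the last proof gives $R(T)\ge-NK$ on every accurate history. Hence [1, Theorem 1] is false as printed.

**The original $\epsilon_1$ does not suffice for all $J$.** The proof in [1] uses $1-J/K\ge\frac12$, which does not follow from $J<N<K$. Take $N=K-1$, $J=K-2$ and $q=(1,\dots,1,0)$. Keep $\epsilon,\theta,\gamma,\delta$ as above, use the $T_C=\Theta(K^2\ln K)$ of [1], and let $K\to\infty$.

With probability tending to one, a given SU has $\hat J=J$ and $F\ge T_C/2$. Given such an $F$, the count $F-C$ is binomial with mean and variance $\Theta(K\ln K)$. When $\hat J=J$, the SU obtains $\hat N\ge K$ as soon as this count falls below $\rho^{1/2}$ times its mean. That is a shortfall of only $O(\ln K)$, so by the central limit theorem it has probability tending to $\frac12$. The SU then has no admissible list, or lists the channel that is never idle. Thus [1, Lemma 1] fails here, and the learning time must be increased.

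## 5 Conclusions and Future Directions

The regret bound for CDJ follows from one inequality for ratios and a count of occupied and vacant seats. The argument leaves the algorithm unchanged and removes $\theta$ from the additive term. It applies to every accurate learning history on which the regret is sublinear. Two questions remain: whether the jammer-estimation phases of CNJ and CUJ admit an equally short analysis, and whether the seat count extends to Markovian channels.

## References

[1] S. Sawant, R. Kumar, M. K. Hanawal and S. J. Darak, "Learning to coordinate in a decentralized cognitive radio network in presence of jammers," arXiv:1803.06810. All statements about [1] refer to the arXiv text. A journal version is in *IEEE Trans. Mobile Comput.* 19(11):2640–2655, 2020.

[2] J. Rosenski, O. Shamir and L. Szlak, "Multi-player bandits – a musical chairs approach," *ICML*, 2016. arXiv:1512.02866.

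[3] E. Boursier and V. Perchet, "A survey on multi-player bandits," *J. Mach. Learn. Res.* 25, 2024. arXiv:2211.16275.

[4] G. Lugosi and A. Mehrabian, "Multiplayer bandits without observing collision information," arXiv:1808.08416.

[5] S. Chakraborty, A. K. Rege, C. Monteleoni and L. Chen, "Multi-agent Lipschitz bandits," *AISTATS*, 2026. arXiv:2602.16965.

[6] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.* 58:13–30, 1963.

[7] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688.

[8] S. Mahesh, A. Rangi, H. Xu and L. Tran-Thanh, "Multi-player bandits robust to adversarial collisions," arXiv:2211.07817.
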